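# ZERO DUALITY GAP AND GLOBAL NEURODYNAMIC SOLVABILITY COINCIDE FOR CLASSES OF SMOOTH NON-CONVEX PROBLEMS WITH QUADRATIC COUPLING

Claude

*Autonomous unpublished manuscript*

In this paper we characterize the classes of non-convex constrained problems that a gradient-type recurrent neural network solves globally. A class is generated from a library of $C^2$ functions by nonnegative combinations, addition of constants and substitution of variables. The library must contain the squared distance between two variables and one coercive function. We prove that the generalized Karush–Kuhn–Tucker (KKT) conditions characterize the global minimizers of all strictly feasible problems of the class if and only if one explicit network, with parameters and starting point determined by the library, solves all those that have a minimizer. Its error at time $t$ is then $O(1/t)$. For finite libraries of rational polynomials, approximate feasibility is decidable in time polynomial in the size, the magnitude of the data and the inverse accuracy when these properties hold, and is NP-hard otherwise. For scalar variables the properties amount to convexity after a retraction and a change of variable. For quadratic functions of vector variables they are characterized through a convex set invariant under all the gradient flows.

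## 1. INTRODUCTION

Recurrent neural networks (RNN) for constrained optimization go back to the penalty circuit of Kennedy and Chua [12]. For non-convex problems, the usual convergence theorems give critical points or local solutions, or need a convexity hypothesis on the Lagrangian [7, 9, 22]. Malek and Hosseinipour-Mahani [16] proposed to start from a class of non-convex problems whose global minimizers are characterized by multipliers, and to build the network from that characterization. They used quadratic problems with Z-matrices, for which exact relaxations and multiplier rules are due to Kim and Kojima [14] and Jeyakumar et al. [11]. Their convergence analysis needs an extra semi-definiteness hypothesis, and they note that the network may stop at a KKT point that is not global.

Two questions lie behind that proposal. Does a global multiplier rule by itself make a class solvable by a local dynamical system? And which classes have such a rule?

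On the first question, Fatkhullin et al. [6] obtained globally convergent first-order methods under *hidden convexity*. They assume a convexifying change of variables with a Lipschitz inverse, a property that the substitution $u=x^2$ for Z-matrices lacks at the origin. They also proved NP-hardness when the objective and the constraint may need different substitutions. On the second question, many sufficient conditions are known for quadratic problems; see Kılınç-Karzan and Wang [13] and the recent work of Huy et al. [10].

In this paper we answer both questions for all classes generated by $C^2$ functions that include the coupling $\|x_1-x_2\|^2$ and a coercive function. The main result, Theorem 3.4, says that the multiplier rule holds throughout the class exactly when one explicit network solves its strictly feasible, solvable problems. No convexity, change of variables or gradient domination is assumed. For finite libraries of rational polynomials, every other class is NP-hard (Theorem 3.6). Theorems 2.9 and 2.11 describe the solvable classes for scalar variables and for quadratic functions of vector variables.

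Several tools are borrowed. Our averaging maps are a blockwise form of Fan's convexlike condition [5]. They are also continuous analogues of the polymorphisms of valued constraint satisfaction. Their construction from auxiliary problems, the passage to a core and the rounding of a linear program by symmetric maps come from that theory; see Thapper and Živný [21] and Kolmogorov et al. [15]. The main new step is Proposition 3.1. It shows that the coupling turns the existence of multipliers into a convexity inequality at every point of the core where a regularized gradient is small.

Section 2 sets up the problem and treats the optimality conditions. Section 3 contains the network, its convergence and the complexity theorem. Examples follow in Section 4 and conclusions in Section 5. The longer proofs are in the Appendix.

## 2. PROBLEM FORMULATION

We write $\|\cdot\|$ for the Euclidean norm and $z^+$ for the componentwise positive part. An integer $d\ge1$ is fixed, and $x=(x_1,\dots,x_N)$ consists of *blocks* $x_v\in\mathbb R^d$. Maps defined on blocks act on such vectors block by block.

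A vector $h$ is a *normal* of a closed convex set $C$ at $p\in C$ if $h^T(z-p)\le0$ for all $z\in C$. A function $F$ is *inward* on $C$ if $\nabla F(p)^Th\ge0$ for all such $p$ and $h$.

**Definition 2.1.** A *library* is a set $\Gamma$ of $C^2$ functions $q:(\mathbb R^d)^k\to\mathbb R$, where $k$ may depend on $q$. It must contain the *coupling* $\|x_1-x_2\|^2$ and a function $\psi:\mathbb R^d\to\mathbb R$ with $\psi(x)\to\infty$ as $\|x\|\to\infty$. The set $\mathcal F_N$ consists of the finite sums

$$F(x)=c+\sum_s w_s\,q_s(x_{v(s,1)},\dots,x_{v(s,k_s)}),\qquad c\in\mathbb R,\quad w_s\ge0,\quad q_s\in\Gamma, \tag{1}$$

with arbitrary, possibly repeated, indices $v(s,j)\in\{1,\dots,N\}$.

A *problem over* $\Gamma$ has the form

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m, \tag{2}$$

where $f,g_i\in\mathcal F_N$ and $N,m$ are arbitrary. It is *regular* if it has a global minimizer and a point at which all $g_i<0$.

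**Definition 2.2.** A feasible point $x^*$ satisfies the *generalized KKT conditions* with multiplier $\lambda^*\in\mathbb R^m_+$ if

$$\lambda_i^*g_i(x^*)=0\ \text{ for all } i,\qquad x^*\text{ minimizes } f+\sum_i\lambda_i^*g_i\text{ over }(\mathbb R^d)^N. \tag{3}$$

The library is *exact* if every global minimizer of every regular problem over it satisfies (3) for some $\lambda^*$.

Conditions (3) always imply global optimality. For quadratic functions they are the KKT conditions together with positive semi-definiteness of the Hessian of the Lagrangian. The Z-matrix problems of [11, 16] are the problems over

$$\Gamma_Z=\{x^2,\ -x^2,\ -x,\ -x_1x_2,\ (x_1-x_2)^2\},\qquad d=1.$$

**Lemma 2.3.** (Nagumo [17]) Let $C$ be closed and convex. Let $V(t,x)$ be continuous, and locally Lipschitz in $x$ uniformly on compact time intervals. If $V(t,p)^Th\le0$ for all $t$, all $p\in C$ and all normals $h$ at $p$, then solutions of $\dot x=V(t,x)$ that start in $C$ remain in $C$.

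**Definition 2.4.** An *averaging map of order* $n$ is a map $M:(\mathbb R^d)^n\to\mathbb R^d$ such that

$$q\big(M(X_1),\dots,M(X_k)\big)\le\frac1n\sum_{l=1}^n q(X_1^l,\dots,X_k^l) \tag{4}$$

for all $q\in\Gamma$ and all lists $X_j=(X_j^1,\dots,X_j^n)\in(\mathbb R^d)^n$. It is *symmetric* if it does not depend on the order of its arguments.

For $n=2$, summing (4) gives

$$F(M(x,y))\le\tfrac12F(x)+\tfrac12F(y),\qquad F\in\mathcal F_N. \tag{5}$$

**Proposition 2.5.** For a library $\Gamma$ the following are equivalent.

(i) $\Gamma$ is exact.

(ii) Whenever $h_0,\dots,h_m\in\mathcal F_N$ and $\max_ih_i\ge0$ everywhere, some convex combination of the $h_i$ is nonnegative everywhere.

(iii) $\Gamma$ has an averaging map of order 2.

*Proof.* See Appendix. □

**Definition 2.6.** A closed convex set $D\subseteq\mathbb R^d$ is a *core* of $\Gamma$ if some averaging map $M$ of order 2 takes its values in $D$ and satisfies $M(z,z)=z$ on $D$.

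Given a core, put $\rho(z)=M(z,z)$. This map fixes $D$ and increases no function of $\mathcal F_N$. Applying (4) to the coupling shows that $M$ is Lipschitz, that $\rho$ is nonexpansive, and that

$$\|M(x,y)-z\|^2\le\tfrac12\|x-z\|^2+\tfrac12\|y-z\|^2,\qquad z\in D^N. \tag{6}$$

**Lemma 2.7.** Every exact library has a core.

*Proof.* See Appendix. □

**Lemma 2.8.** If $D$ is a core, every $F\in\mathcal F_N$ is inward on $D^N$.

*Proof.* Let $p\in D^N$, $v=\nabla F(p)$ and $w_t=(\rho(p-tv)-p)/t$ for $t>0$. Then $\|w_t\|\le\|v\|$. From $F(p+tw_t)\le F(p-tv)$ we get $v^Tw_t\le-\|v\|^2+o(1)$ as $t\to0$. Hence
$$\|w_t+v\|^2\le2\|v\|^2+2v^Tw_t\le o(1),$$
so $w_t\to-v$. Every normal $h$ at $p$ satisfies $h^Tw_t\le0$, and therefore $h^Tv\ge0$. □

For scalar variables, hidden convexity turns out to be the only source of exactness.

**Theorem 2.9.** Let $d=1$. A library $\Gamma$ is exact if and only if there are a closed interval $D$, a map $\rho:\mathbb R\to D$ and a continuous strictly increasing $\varphi:D\to\mathbb R$ such that, for every $q\in\Gamma$,

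(a) $q(\rho(x_1),\dots,\rho(x_k))\le q(x_1,\dots,x_k)$ on $\mathbb R^k$;

(b) $q(\varphi^{-1}(u_1),\dots,\varphi^{-1}(u_k))$ is convex on $\varphi(D)^k$.

The interval may be unbounded or a single point. In its interior, $\varphi$ can be chosen with a positive concave derivative.

*Proof.* See Appendix. □

For quadratic functions there is a geometric description in every dimension. Write $q^\circ$ for the homogeneous part of degree two of $q$.

**Definition 2.10.** A *trap* for $\Gamma$ is a closed convex set $C\subseteq\mathbb R^d$ with nonempty interior such that every $q\in\Gamma$ is inward on $C^k$. We denote by $L(C)$ the space of directions of lines contained in $C$. A quadratic library is *irreducible* if $\{0\}$ and $\mathbb R^d$ are the only subspaces $L$ with $\nabla^2q\,(L^k)\subseteq L^k$ for all $q\in\Gamma$.

**Theorem 2.11.** A library $\Gamma$ of polynomials of degree at most two is exact if and only if there are a trap $C$ and a map $\theta:\mathbb R^d\to L(C)^\perp$ with

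$$q^\circ(\theta(y_1),\dots,\theta(y_k))\le q^\circ(y_1,\dots,y_k)\qquad\text{for all } q\in\Gamma,\ y_j\in\mathbb R^d. \tag{7}$$

In particular, a trap containing no line is sufficient. If $\Gamma$ is irreducible, it is exact if and only if all its members are convex or it has a trap containing no line.

*Proof.* See Appendix. □

The sufficiency also applies to a single problem, regarded as one block: adjoin the coupling and $\|x-z\|^2$ for some $z\in C$. Thus the S-lemma holds for any number of quadratic functions that are inward on a common closed convex set with nonempty interior and no lines. Invariant sets of such flows are studied in [19, 20].

## 3. DYNAMICAL SYSTEM

### 3.1. Neurodynamic model

Given an anchor $a\in(\mathbb R^d)^N$ and a number $r>0$, put $g=(g_1,\dots,g_m)$ and

$$v(x,\gamma)=\nabla f(x)+\gamma\sum_{i=1}^m g_i(x)^+\nabla g_i(x)+\frac{x-a}{\gamma}.$$

The RNN model is

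$$\frac{dx}{dt}=-v(x,\gamma),\qquad \frac{d\gamma}{dt}=\big(r^2-\gamma^2\|v(x,\gamma)\|^2\big)^+,\qquad\gamma(0)=1. \tag{8}$$

It combines the penalty network of [12] with a vanishing Tikhonov term as in [1]. One extra neuron holds the gain $\gamma$, which rises only while $v$ is small. The right-hand side is locally Lipschitz for $\gamma>0$, so solutions are unique.

If $D$ is a core, we call $(a,r)$ *admissible* when $a\in D^N$ and $D^N$ contains all points of its affine hull within distance $r$ of $a$. For $a_0$ in the relative interior of $D$, the anchor $a=(a_0,\dots,a_0)$ is admissible with an $r$ that does not depend on $N$.

### 3.2. Connection between small gradients and global solutions

**Proposition 3.1.** Let $D$ be a core, let $(a,r)$ be admissible, and let $G=F+\frac\varepsilon2\|\cdot-a\|^2$ with $F\in\mathcal F_N$ and $\varepsilon>0$. If $x\in D^N$ and $\|\nabla G(x)\|<\varepsilon r$, then

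$$G(y)\ge G(x)+\nabla G(x)^T(y-x)\qquad\text{for all } y\in D^N. \tag{9}$$

*Proof.* Put $y^0=y$ and $y^{j+1}=M(x,y^j)$. Write $t=2^{-j}$ and $\bar y^j=(1-t)x+ty$. By induction from (5) and (6),

$$F(y^j)\le(1-t)F(x)+tF(y),$$
$$\|y^j-z\|^2\le(1-t)\|x-z\|^2+t\|y-z\|^2,\qquad z\in D^N.$$

The choice $z=x$ shows that $y^j\to x$.

Next take $z=a+w$, where $w$ has length $r$ and the direction of $\bar y^j-y^j$, or $w=0$ if this difference vanishes. Since $y^j,\bar y^j\in D^N$, admissibility gives $z\in D^N$. Expanding the squares yields

$$\|y^j-a\|^2+2r\|y^j-\bar y^j\|\le(1-t)\|x-a\|^2+t\|y-a\|^2 .$$

Consequently

$$G(y^j)+\varepsilon r\|y^j-\bar y^j\|\le(1-t)G(x)+tG(y).$$

For large $j$, both $y^j$ and $\bar y^j$ lie in a ball about $x$ on which $\|\nabla G\|<\varepsilon r$. The left side is then at least $G(\bar y^j)$. Thus $(G(x+t(y-x))-G(x))/t\le G(y)-G(x)$, and $j\to\infty$ gives (9). □

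One consequence is the property familiar from Hanson's invex problems [8].

**Corollary 3.2.** If $D$ is a core, every KKT point of (2) in the relative interior of $D^N$ is a global minimizer.

*Proof.* Let $x$ be such a point and $F$ its Lagrangian. Apply Proposition 3.1 with $a=x$ and let $\varepsilon\to0$. This gives $F(x)\le F(\rho(y))\le F(y)$ for all $y$, so (3) holds. □

### 3.3. Convergence analysis

**Theorem 3.3.** Let $D$ be a core and $(a,r)$ admissible. Suppose that $(x^*,\lambda^*)$ satisfies (3) for problem (2), and put

$$E(x,\gamma)=\gamma\big(f(x)-f(x^*)\big)+\tfrac{\gamma^2}2\|g(x)^+\|^2+\tfrac12\|x-a\|^2+\|\lambda^*\|^2 .$$

For every $x(0)\in D^N$, the solution of (8) exists for all $t\ge0$ and $x(t)$ is bounded. For $t>0$,

$$|f(x(t))-f(x^*)|\le\frac{2B(1+4B)}{r^2t},\qquad \|g(x(t))^+\|\le\frac{2\sqrt B\,(1+4B)}{r^2t}, \tag{10}$$

where
$$B=\max\{E(x(0),1),\ 2\|\lambda^*\|^2+(\|x^*-a\|+r)^2+r^2\}.$$
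In particular, every limit point of $x(t)$ is a global minimizer.

*Proof.* See Appendix. □

The numbers $N$ and $m$ enter (10) only through $B$. We can now prove the main result.

**Theorem 3.4.** For a library $\Gamma$ the following are equivalent.

(i) $\Gamma$ is exact.

(ii) There are $a_0\in\mathbb R^d$ and $r>0$ with the following property. For every regular problem over $\Gamma$, the solution of (8) with $x(0)=a=(a_0,\dots,a_0)$ exists for all $t\ge0$, $x(t)$ is bounded, and all its limit points are global minimizers.

(iii) $\Gamma$ has a symmetric averaging map of every order.

*Proof.* Lemma 2.7 and Theorem 3.3 give (i)⇒(ii). Proposition 2.5 gives (iii)⇒(i).

Assume (ii). Fix $n$, a finite set $S\subset\mathbb R^d$, a finite set $\Gamma_0\subseteq\Gamma$ and $\eta>0$. Take one block $x_X$ for each list $X\in S^n$. A permutation $\pi$ of $\{1,\dots,n\}$ acts on lists by reordering. Minimize $\sum_X\psi(x_X)$ subject to

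$$\frac1{n!}\sum_\pi q(x_{\pi X_1},\dots,x_{\pi X_k})\le\frac1n\sum_{l=1}^nq(X_1^l,\dots,X_k^l)+\eta$$

for all $q\in\Gamma_0$ and $X_1,\dots,X_k\in S^n$. The point $x_X=X^1$ is strictly feasible and the objective is coercive, so the problem is regular.

The objective, each constraint and the anchor are invariant under the induced permutations of the blocks. By uniqueness of solutions, $x_{\pi X}(t)=x_X(t)$ for all $t$. A limit point of the trajectory is feasible and has the same symmetry. It is therefore a symmetric map $S^n\to\mathbb R^d$ satisfying (4) for $\Gamma_0$ with error at most $\eta$. The compactness Lemma A.1 in the Appendix now gives (iii). □

*A counterexample without the coupling.* Let $p(x)=x^3-3x$ and consider the set $\{p,-p,p^2\}$, which has a coercive member. Any root $z$ of $p(z)=\frac12(p(x)+p(y))$ defines an averaging map. The implication (iii)⇒(i) of Proposition 2.5 does not use the coupling, so statement (i) of Theorem 3.4 holds.

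Statement (ii) fails. If $a_0\le0$, take $f=(p-3)^2$ with no constraints. Its only global minimizer exceeds 2, but $v(\frac12,\gamma)>0$, so $x(t)\le\frac12$ for all $t$. If $a_0\ge0$, use $(p+3)^2$ instead.

**Remark 3.5.** The parameters can often be found without knowing $M$. A unique minimizer of a function in $\mathcal F_1$ is fixed by $\rho$, so it lies in every core.

Now let $C$ and $\theta$ be as in Theorem 2.11. The proof of that theorem shows $\|\theta(y)\|\le\|y\|$, so adjoining all functions $\|x-z\|^2$ with $z\in C$ preserves its hypotheses. The enlarged library has a core containing $C$. Hence the centre and radius of any ball in $C$ can serve as $a_0$ and $r$, and any point of $C^N$ as $x(0)$.

### 3.4. Complexity

Fix a finite library $\Gamma$ of polynomials with rational coefficients. An instance of $\mathrm{FEAS}(\Gamma)$ consists of positive integers $N,T$ in unary and functions $g_1,\dots,g_m$ of the form (1) with rational data. The weights in each $g_i$ sum to at most $T$. The task is to distinguish two cases:

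- YES: some $x\in[-T,T]^{dN}$ has $g_i(x)\le0$ for all $i$.
- NO: no $x\in\mathbb R^{dN}$ has $g_i(x)\le1/T$ for all $i$.

**Theorem 3.6.** Let $\Gamma$ be a finite library of rational polynomials. If $\Gamma$ is exact, $\mathrm{FEAS}(\Gamma)$ is solvable in polynomial time. Otherwise it is NP-hard, even for a fixed $T$.

*Proof.* See Appendix. □

So, unless P = NP, whenever any polynomial-time algorithm solves $\mathrm{FEAS}(\Gamma)$, the network (8) solves every regular problem over $\Gamma$.

## 4. EXAMPLES

**Example 4.1.** (Z-matrices) By the Cauchy–Schwarz inequality, $M(x,y)=\sqrt{(x^2+y^2)/2}$ is an averaging map of $\Gamma_Z$, with core $[0,\infty)$. Take $a_0=r=1$. Then (10) holds for every regular Z-matrix problem and every nonnegative starting point.

**Example 4.2.** (A trigonometric library) Let

$$\Gamma=\{(x_1-x_2)^2,\ x^2,\ \sin x,\ -\sin x,\ -\cos x,\ (\sin x_1+\sin x_2)^2\}.$$

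Take $D=[-\frac\pi2,\frac\pi2]$, $\rho(x)=\arcsin(\sin x)$ and $\varphi=\sin$. Condition (a) of Theorem 2.9 holds because $\rho$ is nonexpansive, fixes 0, preserves the sine and satisfies $\cos\rho(x)=|\cos x|$.

For (b), only the coupling needs an argument, since $x^2$ is its restriction to $x_2=0$. Put $w=\varphi'$. In the interior of $D^2$, the Hessian of the coupling in the new variables is congruent to

$$\begin{pmatrix}1+\frac{w'(x_1)}{w(x_1)}(x_2-x_1)&-1\\-1&1+\frac{w'(x_2)}{w(x_2)}(x_1-x_2)\end{pmatrix}.$$

Since $w$ is positive and concave, the diagonal entries are at least $w(x_2)/w(x_1)$ and $w(x_1)/w(x_2)$. The matrix is therefore positive semi-definite. Related convexity properties of Dirichlet energies appear in [3, 4].

Hence (8), with $a_0=0$ and $r=\pi/2$, solves all regular problems over $\Gamma$. Adjoining $+\cos x$ destroys exactness, since both the sine and the cosine of $M(0,\pi)$ would have to vanish.

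**Example 4.3.** (Maximal quadratic libraries) Let $K\subset\mathbb R^d$ be a self-dual cone, and let $\Gamma_K$ consist of all quadratic functions that are inward on the powers of $K$. By Theorem 2.11, $\Gamma_K$ is exact. We claim that no larger quadratic library is exact.

The library $\Gamma_K$ contains $\pm\|x\|^2$, $-c^Tx$ and $-(c^Tx_1)(e^Tx_2)$ for all $c,e\in K$. An exact quadratic extension is therefore non-convex, and the bilinear functions make it irreducible. So it has a trap $C$ without lines. The flows of $\pm\|x\|^2$ show that $C$ is a cone, and those of $-c^Tx$ show that $K\subseteq C$.

Suppose $e^Ty<0$ for some $y\in C$ and $e\in K$. Let $h$ be a normal of $C$ at 0. Inwardness at $(0,y)$ gives $c^Th\ge0$ for all $c\in K$, while $K\subseteq C$ gives $c^Th\le0$. Thus $h=0$, which forces $C=\mathbb R^d$, a contradiction. By self-duality $C=K$, and the claim follows.

The Z-matrix class is the case $K=[0,\infty)$. Already in $\mathbb R^3$ there are infinitely many non-isomorphic self-dual cones [2].

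For the second-order cone, write $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$. Then $\Gamma_K$ contains every function

$$q(x)=\alpha\|x\|^2+y^TPy+2s\,b^Ty-c_0s-c^Ty,\qquad P\succeq0,\quad\|c\|\le c_0, \tag{11}$$

with arbitrary $\alpha$ and $b$. Indeed, at $\tau(1,u)$ with $\tau\ge0$ and $\|u\|=1$, the normal $h=(-1,u)$ gives $\nabla q^Th=2\tau u^TPu+c_0-c^Tu\ge0$.

For $d\ge3$, no affine change of coordinates turns all the functions (11) into Z-matrix functions. It would have to diagonalize $\pm\|x\|^2$, $\pm sy_1$ and $\pm sy_2$ simultaneously, and the Hessians of $sy_1$ and $sy_2$ do not commute.

**Example 4.4.** (A reducible library) Let $d\ge2$. In (11) take $b=0$ and $c_0\ge0$, allow every $c$, and adjoin the coupling. Theorem 2.11 applies with $C=\{s\ge0\}$ and $\theta(x)=(\|x\|,0)$, so this non-convex library is exact. It contains $\pm y_1$, so every trap contains a line. Irreducibility therefore cannot be dropped from the last assertion of that theorem.

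## 5. CONCLUSION

For classes generated by $C^2$ functions that include the quadratic coupling and a coercive function, a global multiplier rule is equivalent to global solvability of the regular problems by the network (8). For finite libraries of rational polynomials, the same property separates polynomial-time from NP-hard approximate feasibility. With scalar variables it means convexity after a retraction and a change of variable. For irreducible quadratic libraries it means convexity or a trap without lines.

## FUTURE WORK

For a general library, $a_0$ and $r$ come from a compactness argument, and we give no procedure for computing them or for testing exactness. The bound (10) concerns the continuous time of the network, and the iteration complexity of its discretizations remains to be studied. An explicit description of the exact non-quadratic libraries for $d\ge2$ is also left open.

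## APPENDIX

**Lemma A.1.** Fix $n$. Suppose that for every finite $S\subset\mathbb R^d$, every finite $\Gamma_0\subseteq\Gamma$ and every $\eta>0$, some map $S^n\to\mathbb R^d$ satisfies (4) with additive error $\eta$ for all $q\in\Gamma_0$ and $X_j\in S^n$. Then $\Gamma$ has an averaging map of order $n$. It can be taken symmetric if the given maps are symmetric.

*Proof.* The sets $K_X=\{z:\psi(z)\le\frac1n\sum_l\psi(X^l)+1\}$, for $X\in(\mathbb R^d)^n$, are compact. By Tychonoff's theorem so is their product, and the symmetric maps form a closed subset of it. Each instance of (4) with an error $\eta\in(0,1]$ defines a closed subset of the product.

Any finitely many of these subsets intersect. To see this, take $S$ and $\Gamma_0\ni\psi$ large enough, and extend the given map outside $S^n$ by a fixed minimizer of $\psi$. This extension preserves symmetry. By compactness all the subsets have a common point. □

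**Proof of Proposition 2.5.** (i)⇒(iii). Fix $S$ and $\Gamma_0$, and take one block $z_X$ for each $X\in S^2$. Let $h_0(z)=\sum_X\psi(z_X)$, and let $h_1,\dots,h_m$ list the functions $q(z_{X_1},\dots,z_{X_k})$ with $q\in\Gamma_0$. Define points $p^1,p^2$ by $p^l_X=X^l$, and put

$$b_i=\tfrac12\big(h_i(p^1)+h_i(p^2)\big). \tag{12}$$

We show by induction on $j$ that for every $\eta>0$ some $z$ has $h_i(z)<b_i+\eta$ for all $i\le j$. For $j=0$, one of $p^1,p^2$ works.

Given the claim for $j$, minimize $h_{j+1}$ subject to $h_i\le b_i+\eta$ for $i\le j$. This problem is strictly feasible and its feasible set is compact, so it is regular. Let $z$ be a minimizer and $\ell$ the Lagrangian given by (3). Then

$$h_{j+1}(z)=\ell(z)\le\tfrac12\big(\ell(p^1)+\ell(p^2)\big)\le b_{j+1}.$$

This proves the claim for $j+1$, with $2\eta$ in place of $\eta$. Lemma A.1 gives (iii).

(iii)⇒(ii). The set $U$ of all $u$ such that some $x$ has $h_i(x)<u_i$ for all $i$ is open. By (5) it is midpoint convex, hence convex. Since $0\notin U$, some $\lambda\ne0$ has $\lambda^Tu\ge0$ on $U$. As $U$ is closed under increasing coordinates, $\lambda\ge0$. Letting $u_i\downarrow h_i(x)$ gives $\sum_i\lambda_ih_i(x)\ge0$.

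(ii)⇒(i). For a global minimizer $x^*$, apply (ii) to $f-f(x^*),g_1,\dots,g_m$. Strict feasibility makes the first weight positive. So $f+\sum_i\lambda_i^*g_i\ge f(x^*)$ everywhere for some $\lambda^*\ge0$. Evaluating at $x^*$ gives (3). □

**Proof of Lemma 2.7.** An averaging map $e$ of order 1 is nonexpansive and satisfies $\psi(e(0))\le\psi(0)$. By the Arzelà–Ascoli theorem, these maps form a compact metrizable space under locally uniform convergence. This space is closed under composition, and composition is continuous.

Let $M_0$ be an averaging map of order 2 and put $e(z)=M_0(z,z)$. The closure of $\{e^j:j\ge1\}$ is a compact semigroup. Every nonempty compact Hausdorff topological semigroup contains an idempotent [18]. So there is $\rho=\lim_l e^{j_l}$ with $\rho\circ\rho=\rho$. Passing to a subsequence, assume $e^{j_l-1}\to\sigma$, so that $\sigma\circ e=\rho$.

Then $M=\rho\circ\sigma\circ M_0$ is an averaging map with $M(z,z)=\rho(z)$. Its values lie in the range $D$ of $\rho$, which is also the fixed-point set of $\rho$. The fixed-point set of a nonexpansive map of Euclidean space is closed and convex. □

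**Proof of Theorem 2.9.** If (a) and (b) hold, then $\varphi^{-1}\big(\frac12\varphi(\rho(x))+\frac12\varphi(\rho(y))\big)$ is an averaging map, so $\Gamma$ is exact.

Conversely, take a core $D$ with its maps $M$ and $\rho$. Then (a) holds. If $D$ is a point, (b) is trivial. Otherwise let $I$ be the interior of $D$. For $x\in I$ and $s\ne0$ write

$$M(x+s,x-s)=x+\delta,\qquad \kappa(x,s)=2\delta/s^2 .$$

Choose $r>0$ with $[x-r,x+r]\subseteq D$. If $\delta\neq0$, then (6) with $z=x-r\,\mathrm{sign}\,\delta$ gives $(|\delta|+r)^2\le s^2+r^2$. Hence $|\kappa(x,s)|\le1/r$. Also, $\kappa(x,s)$ is continuous in $s\ne0$.

Let $q\in\Gamma$ and $x\in I^k$, and let $h\in\mathbb R^k$ have nonzero entries. Apply (4) to the pairs $(x_j+sh_j,x_j-sh_j)$. Taylor's formula gives

$$\sum_j\partial_jq(x)\,\kappa(x_j,sh_j)\,h_j^2\le h^T\nabla^2q(x)h+o(1)\qquad(s\to0). \tag{13}$$

To remove the dependence on $h$, fix a free ultrafilter on the positive integers and define, as a limit along it,

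$$\kappa(x)=\lim_n\frac1{2n}\int_{e^{-n}\le|s|\le1}\kappa(x,s)\frac{ds}{|s|}.$$

Replacing $\kappa(x,s)$ by $\kappa(x,sh_j)$ changes the $n$th average by $O(1/n)$. Averaging (13) in the same way therefore gives

$$\nabla^2q(x)\succeq\mathrm{diag}\big(\kappa(x_j)\,\partial_jq(x)\big),\qquad x\in I^k. \tag{14}$$

For the coupling, (14) reads

$$\begin{pmatrix}1-\kappa(x)(x-y)&-1\\-1&1+\kappa(y)(x-y)\end{pmatrix}\succeq0 .$$

Testing with the vector $(1,1)$ shows that $\kappa$ is nonincreasing. The determinant gives $(\kappa(y)-\kappa(x))/(x-y)\ge\kappa(x)\kappa(y)$, so $\kappa'\le-\kappa^2$ almost everywhere. Because $\kappa$ is nonincreasing, this also holds in the sense of distributions.

Put $w=\exp\int\kappa$ and $\varphi=\int w$. Then $w''=(\kappa'+\kappa^2)w\le0$ as a distribution, so $w$ is positive and concave. In particular $w$ is bounded near finite endpoints of $I$, and $\varphi$ extends continuously to $D$.

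The inverse $\chi=\varphi^{-1}$ has a locally Lipschitz derivative on $\varphi(I)$, and $\chi''=-\kappa(\chi)\chi'^2$ outside a countable set. Along a segment with direction $b$ in $\varphi(I)^k$, the function in (b) thus has a Lipschitz derivative. Its second derivative is, almost everywhere,

$$h^T\nabla^2q(x)h-\sum_j\kappa(x_j)\partial_jq(x)h_j^2,\qquad x_j=\chi(u_j),\quad h_j=\chi'(u_j)b_j .$$

This is nonnegative by (14). Convexity extends to $\varphi(D)^k$ by continuity. □

**Proof of Theorem 2.11.** *Sufficiency.* Since $\psi^\circ$ is positive definite, (7) gives $\theta(0)=0$. Applied to the coupling, (7) then gives $\|\theta(y)\|\le\|y\|$. Normals of a product consist of normals of the factors, so every $F\in\mathcal F_N$ is inward on $C^N$.

We verify Proposition 2.5 (ii). Let $\max_ih_i\ge0$ everywhere, let $a$ be interior to $C^N$, and let $\varepsilon>0$. The coercive function $\max_ih_i+\frac\varepsilon2\|\cdot-a\|^2$ attains its minimum over $C^N$ at some $x$. By the first-order condition, there is a convex combination $F$ of the $h_i$ active at $x$ such that $-\nabla G(x)$ is a normal at $x$, where $G=F+\frac\varepsilon2\|\cdot-a\|^2$.

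Every nonzero normal $\nu$ at $x$ satisfies
$$\nabla G(x)^T\nu\ge\varepsilon(x-a)^T\nu>0.$$
Taking $\nu=-\nabla G(x)$ shows that $\nabla G(x)=0$. It follows in turn that there is no nonzero normal at $x$, so $x$ is interior to $C^N$.

By Lemma 2.3 the gradient flow of $G$ preserves $C^N$. Let $u$ be an eigenvector of $\nabla^2G$ with eigenvalue $-\mu<0$. For small $\delta>0$, the trajectories $x\pm\delta e^{\mu t}u$ stay in $C^N$, so $u\in L(C)^N$. Hence $\nabla^2G$ is positive semi-definite on $(L(C)^\perp)^N$. By (7) and $\|\theta(y)\|\le\|y\|$,

$$G^\circ(y)\ge G^\circ(\theta(y))\ge0\qquad\text{for all } y.$$

So $G$ is convex, and $G\ge G(x)\ge0$ everywhere. Letting $\varepsilon\to0$ along a sequence for which the weights of $F$ converge proves (ii).

*Necessity.* Let $D$ be a core with map $M$, and let $W$ be the linear space parallel to its affine hull. By Lemma 2.8, $\nabla q\in W^k$ on $D^k$. The symmetric matrix $\nabla^2q$ therefore preserves $W^k$ and its orthogonal complement.

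Put $C=D+W^\perp$, a closed convex set with nonempty interior. Let $p\in D^k$ and $w\in(W^\perp)^k$. A normal $h$ of $C^k$ at $p+w$ lies in $W^k$ and is a normal of $D^k$ at $p$. Hence $\nabla q(p+w)^Th=\nabla q(p)^Th\ge0$, and $C$ is a trap. Moreover $L(C)^\perp=W\cap L(D)^\perp$.

Fix $z\in D$, and for $s>0$ put

$$\theta_s(y)=\big(M(z+sy,z-sy)-z\big)/s\in W.$$

For $w\in L(D)$, inequality (6) at the point $z+w$ gives
$$s^2\|\theta_s(y)\|^2-2s\,w^T\theta_s(y)\le s^2\|y\|^2.$$
Since $w$ ranges over a linear space, $\theta_s(y)\perp L(D)$. Thus $\theta_s$ maps into $L(C)^\perp$.

The maps $\theta_s$ fix 0, and they are nonexpansive by (4) for the coupling. So they converge to some $\theta$ along a sequence $s\to\infty$. By (4),

$$q\big(z+s\theta_s(y_1),\dots,z+s\theta_s(y_k)\big)\le q(z,\dots,z)+s^2q^\circ(y_1,\dots,y_k).$$

Dividing by $s^2$ and passing to the limit gives (7).

*The last two assertions.* If $C$ contains no line, take $\theta$ to be the identity. If all members of $\Gamma$ are convex, take $C=\mathbb R^d$ and $\theta=0$.

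Now let $C$ be any trap and $w\in L(C)^k$. The points $p+sw$, $s\in\mathbb R$, have the same normals as $p\in C^k$. Inwardness then forces $\nabla^2q\,w$ to be orthogonal to all normals of $C^k$, that is, $\nabla^2q\,w\in L(C)^k$. For an irreducible exact library, $L(C)$ is therefore $\{0\}$ or $\mathbb R^d$. In the second case $\theta=0$, and (7) says that every $q$ is convex. □

**Proof of Theorem 3.3.** At $p\in D^N$, the vector $v(p,\gamma)$ is the sum of $(p-a)/\gamma$ and the gradient of a member of $\mathcal F_N$. By Lemmas 2.3 and 2.8, $x(t)\in D^N$ as long as the solution exists.

Write $f^*=f(x^*)$, $\Lambda=\|\lambda^*\|$ and $R=\|x^*-a\|$. The point $y=\rho(x^*)\in D^N$ is also a global minimizer, and $\|y-a\|\le R$. By (3),

$$f-f^*\ge-\Lambda\|g^+\|\ge-\Lambda^2/\gamma-\tfrac\gamma4\|g^+\|^2. \tag{15}$$

Therefore

$$E\ge\tfrac{\gamma^2}4\|g^+\|^2+\tfrac12\|x-a\|^2\ge0. \tag{16}$$

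*Step 1: $E\le B$ along the trajectory.* Suppose $\dot\gamma>0$ at some time, so that $\|v\|<r/\gamma$. Apply Proposition 3.1 at the current point $x$, with $\varepsilon=1/\gamma$ and $F=f+\sum_i\mu_ig_i$, where $\mu=\gamma g(x)^+$. Here
$$\nabla G(x)=v,\qquad \gamma(G(x)-f^*)\ge E-\Lambda^2,\qquad \gamma(G(y)-f^*)\le R^2/2.$$
By (9) and (16),

$$E\le\Lambda^2+\tfrac12R^2+r\|x-y\|\le\Lambda^2+\tfrac12R^2+rR+r\sqrt{2E}.$$

Since $r\sqrt{2E}\le r^2+E/2$, we obtain $E\le2\Lambda^2+(R+r)^2+r^2\le B$.

Thus $E>B$ implies $\dot\gamma=0$. As $\nabla_xE=\gamma v$, it also implies $\dot E=-\gamma\|v\|^2\le0$. Since $E\le B$ initially, this bound persists. By (16), $x(t)$ is bounded. Also $1\le\gamma\le1+r^2t$, so the solution exists for all $t\ge0$.

*Step 2: growth of the gain.* By the definition of $E$ and (16),

$$\gamma\,\partial_\gamma E=\gamma(f-f^*)+\gamma^2\|g^+\|^2\le E+\tfrac{\gamma^2}2\|g^+\|^2\le3E .$$

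By (8), $\gamma^2\|v\|^2\ge r^2-\dot\gamma$. Hence

$$\frac d{dt}(\gamma E)\le-\gamma^2\|v\|^2+4E\dot\gamma\le-r^2+(1+4B)\dot\gamma .$$

Integration gives $0\le\gamma E\le B-r^2t+(1+4B)(\gamma-1)$, so $\gamma\ge r^2t/(1+4B)$.

*Step 3: the error bounds.* By (16), $\|g^+\|\le2\sqrt B/\gamma$. The definition of $E$ gives $f-f^*\le B/\gamma$. Since $\Lambda\le\sqrt B$, (15) gives $f-f^*\ge-2B/\gamma$. Together with Step 2, these prove (10). □

**Proof of Theorem 3.6.** *The exact case.* Since $\Gamma$ is fixed, there is a rational grid $S\subset[-T,T]^d$, of size polynomial in $T$, such that rounding the blocks of a point of the box to $S$ changes each $q\in\Gamma$ by at most $1/T^2$.

Form a linear program with a probability distribution $\mu_v$ on $S$ for each block, and a probability distribution on $S^{k_s}$ for each term $s$ of each $g_i$. Require the $j$th marginal of the latter to equal $\mu_{v(s,j)}$. Require also that each $g_i$, with its terms replaced by their expectations, be at most $1/T$. This program has polynomial size, and it is feasible for a YES instance.

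If it is feasible, it has a rational solution, with some common denominator $n$. Represent $\mu_v$ by a list $X_v\in S^n$. Put $x_v=M(X_v)$, where $M$ is a symmetric averaging map of order $n$ from Theorem 3.4. The distribution of term $s$ is a list of $n$ tuples whose $j$th entries are a reordering of $X_{v(s,j)}$. By symmetry and (4), the value of each term at $x$ is at most its expectation. So all $g_i(x)\le1/T$, and the instance is not a NO instance. Testing feasibility of the program therefore solves $\mathrm{FEAS}(\Gamma)$.

*The non-exact case.* We build a gadget with two states and reduce from 3-SAT. By Proposition 2.5 and Lemma A.1, there are $S$, $\Gamma_0$ and $\eta>0$ such that, in the notation of (12), no $z$ has $h_i(z)\le b_i+\eta$ for all $i=1,\dots,m$.

Put $h=(h_1,\dots,h_m)$, choose a rational $\beta\ge\max_l h_0(p^l)$, and let $Y=h(\{h_0\le\beta\})$. The set $Y$ is compact and $(b_1,\dots,b_m)\in\operatorname{conv}Y$. Choose $\tau>0$ with $me^{-\tau\eta}<1$, and let $\bar y$ minimize
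$$\sum_i\exp\big(\tau(y_i-b_i-\eta)\big)$$
over $\operatorname{conv}Y$. The minimum is less than 1, so $\bar y_i<b_i+\eta$ for all $i$, and $\bar y\notin Y$.

The gradient $\nu$ of this sum at $\bar y$ has positive entries, and $\bar y$ minimizes $\nu^Ty$ over $\operatorname{conv}Y$. Hence $\bar y$ is in the convex hull of the compact set of minimizers of $\nu^Ty$ over $Y$, and that set is not convex. It therefore contains two points $y^0\ne y^1$ whose open connecting segment misses $Y$.

Since $\nu^Ty^0=\nu^Ty^1$, there are $i,j$ with $y_i^0>y_i^1$ and $y_j^0<y_j^1$. Choose increasing rational affine functions $A_+$ of $y_i$ and $A_-$ of $y_j$ such that $(A_+,A_-)$ is within $1/20$ of $(1,0)$ at $y^0$ and within $1/20$ of $(0,1)$ at $y^1$. Call $y$ *false* if $(A_+,A_-)$ is at distance less than $1/10$ from $(1,0)$, and *true* if it is at distance less than $1/10$ from $(0,1)$.

Take rational vectors $c^l\ge y^l$ with $\|c^l-y^l\|\le\delta$, and let

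$$P=\{y:\ y\le(1-t)c^0+tc^1\text{ for some }t\in[0,1]\}.$$

This rational polyhedron is closed under decreasing coordinates, so it is described by rational inequalities with nonnegative coefficients.

As $\delta\to0$, any limit $y$ of points of $Y\cap P$ lies in $Y$ and satisfies $y\le(1-t)y^0+ty^1$ for some $t$. Positivity of $\nu$ and minimality of $\nu^Ty^l$ force equality, and then $t\in\{0,1\}$. We can thus fix $\delta$ so that every point of $Y\cap P$ is true or false.

The gadget consists of the constraints $h_0(z)\le\beta$ and $h(z)\in P$, all of the form (1). It has a feasible point with $h(z)=y^0$ and one with $h(z)=y^1$. By compactness there is $\sigma\in(0,1/10)$ such that $h(z)$ is true or false whenever $z$ violates the gadget constraints by at most $\sigma$.

Given a 3-SAT formula, use one copy of the gadget for each variable. Associate $A_+(h(z))$ with its positive literal and $A_-(h(z))$ with its negative literal. For each clause, require the sum of its three functions to be at most $5/2$.

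A clause with a true literal has sum below $2.3$, and a clause with none has sum above $2.7$. So a satisfiable formula gives a feasible system, while any point with violations at most $\sigma$ gives a satisfying assignment. It remains to take a fixed integer $T\ge1/\sigma$ that bounds the weight sums and the coordinates of the two feasible gadget points. □
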